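# Exact-rank quadratic correlation on sparse spectra: a minimum-distance reduction with optimal gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $h$ be the average of $M$ distinct, explicitly listed characters of $\mathbb F_2^n$. Measure its correlation with quadratic phases of polar rank exactly $r$ in units of $2^{-r/2}/M$, where $r$ is part of the input. The optimum is at most $M$. A polynomial-time algorithm attains $r+1$ whenever the frequencies affinely span at least $r$ dimensions and $M\le 2^{r/2}$. Schubr's Clique reduction separates two consecutive values in this range. We separate its two ends. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, an optimum of at least $(1-\eta)M$ cannot be distinguished from one of at most $(1+\eta)r$ at any constant density $M/r>1$, and no ratio $M^{1-\eta}$ is achievable in general. Under a slightly stronger hypothesis the first gap persists at every polynomial density. At corank $n-r=\lfloor\kappa\log_2M\rfloor$ with $0\le\kappa\le1$, the optimal approximation exponent is $(1+\kappa)/2$, again unless $\mathsf{NP}\subseteq\mathsf{BPP}$. The density lower bounds extend to Maximum Span on binary matroids and to stabilizer states of prescribed entanglement. With a rank cap in place of exact rank, the same inputs can be solved in quasipolynomial time.

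## 1 The sparse objective and its thresholds

A *quadratic* is a polynomial $q:\mathbb F_2^n\to\mathbb F_2$ of degree at most two. Its *rank* $\rho(q)$ is the rank of its polar form $q(x+y)+q(x)+q(y)+q(0)$. Put $\chi_q=(-1)^q$ and $\chi_v(x)=(-1)^{v\cdot x}$. Inner products use the uniform probability measure, and logarithms have base two.

For a set $A\subseteq\mathbb F_2^n$ of size $M$ and an even integer $2\le r\le n$, define

$$
h_A=\frac1M\sum_{v\in A}\chi_v,\qquad
\mathrm{OPT}_{=r}(h_A)=\max_{\rho(q)=r}|\langle h_A,\chi_q\rangle|,\qquad
\sigma_r(A)=M2^{r/2}\,\mathrm{OPT}_{=r}(h_A).
$$

The *score* of a rank-$r$ quadratic is $M2^{r/2}|\langle h_A,\chi_q\rangle|$, so $\sigma_r(A)$ is the largest score. The input is $r$ together with the list $A$, and polynomial time means $\mathrm{poly}(n,M)$.

Schubr [1] takes $A$ to be the edge vectors of a graph. For even $r\ge4$, he shows that detecting an $(r+1)$-clique reduces to distinguishing $\sigma_r(A)=\binom{r+1}2$ from $\sigma_r(A)\le\binom{r+1}2-1$. We determine how wide such a gap can be made.

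Call $(A,r)$ *admissible* if the affine hull of $A$ has dimension at least $r$ and $M\le2^{r/2}$. On admissible inputs

$$
r+1\le\sigma_r(A)\le M, \tag{1}
$$

and a quadratic of score at least $r+1$ can be found in polynomial time (Proposition 5.1).

**Theorem 1.1 (Full-range gap).** *Fix a rational $\lambda>1$ and a sufficiently small $\eta>0$. Call $(A,r)$ a NO instance if every affine subspace of dimension at most $r+2\log M$ contains at most $(1+\eta)r$ points of $A$. Such an instance has*

$$
\sigma_r(A)\le(1+\eta)r.
$$

*On admissible inputs, no randomized polynomial-time algorithm distinguishes NO instances from instances with*

*(a) $\sigma_r(A)\ge(1-\eta)M$, when $M=\lceil\lambda r\rceil$, unless $\mathsf{NP}\subseteq\mathsf{BPP}$;*

*(b) $\sigma_r(A)\ge M^{1-\eta}$, when $M=\lceil r^\lambda\rceil$, unless $\mathsf{NP}\subseteq\mathsf{BPP}$;*

*(c) $\sigma_r(A)\ge(1-\eta)M$, when $M=\lceil r^\lambda\rceil$, unless $\mathsf{NP}\subseteq\mathsf{BPTIME}(\nu^{O(\log\log\nu)})$, where $\nu$ denotes input length.*

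**Corollary 1.2 (Approximation thresholds).** *Suppose $\mathsf{NP}\not\subseteq\mathsf{BPP}$. On admissible inputs with $M=\lceil\lambda r\rceil$, the best constant ratio achievable for $\mathrm{OPT}_{=r}$ in randomized polynomial time is exactly $\lambda$. On general inputs, no ratio $M^{1-\eta}$ with fixed $\eta>0$ is achievable. Under the hypothesis of (c), no ratio $(1-\eta)M/r$ is achievable when $M=\lceil r^\lambda\rceil$.*

*All three lower bounds also hold for maximizing the number of points of $A$ in an $r$-dimensional linear subspace.*

When the corank $n-r$ is small, some $r$-dimensional affine subspace always contains many frequencies. Part of the difficulty must then come from the signs of the Fourier coefficients.

**Theorem 1.3 (Dependence on corank).** *Fix a rational $\kappa\in[0,1]$ and a sufficiently small $\eta>0$, and consider inputs with $n-r=\lfloor\kappa\log M\rfloor$. A deterministic polynomial-time algorithm achieves ratio $M^{(1+\kappa)/2}$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no randomized polynomial-time algorithm distinguishes*

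$$
\sigma_r(A)\ge M^{1-\eta}\qquad\text{from}\qquad\sigma_r(A)\le M^{(1-\kappa)/2+\eta}.
$$

The case $\kappa=0$ is optimization over quadratic bent functions.

The closest result on exact rank is that of [1], whose multiplicative gap is $1+O(r^{-2})$. The underlying counting problem is Maximum Span. Kundu, Rai, Sahiba and Saurabh [2] prove its parameterized hardness on graphic matroids, and Karthik and Khot [3] hypothesize a strong parameterized gap for binary vectors. The algorithms of Briët and Castro-Silva [4] and of Arunachalam, Dutt, Grewal and Gupte [5] leave the output rank unconstrained.

Our two extreme exponents have precedents for linear equations. Exponent $1$ appears in the work of Feige and Reichman [6] on rational systems. Exponent $1/2$ appears in that of Håstad and Venkatesh [7] on the advantage over a random assignment modulo two. We follow the familiar plan of amplifying a gap and then subsampling. Gopalan, Khot and Saket [8] prove constant-gap hardness for fitting low-degree polynomials. The use of Viola's generator in reductions of that kind is due to Khot, as reported and developed in [9]. The additional work here is to control every affine support of the prescribed dimension and to plant a nondegenerate sign pattern while keeping all coefficients of $h_A$ positive. Sections 3 and 4 do both with one distribution. Section 5 gives the matching algorithms, and Section 6 relaxes the output constraint in three ways.

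## 2 Signed planes and small bias

A *signed $r$-plane* is a function $F:\mathbb F_2^n\to\{0,\pm1\}$ that vanishes outside an $r$-dimensional affine subspace $S$ and equals $(-1)^P$ on $S$, where $P$ is a quadratic on $S$ with nondegenerate polar form. The next lemma is classical; compare [1, Lemmas 2.1 and 4.1].

**Lemma 2.1 (Spectra of rank-$r$ phases).** *The functions $2^{r/2}\widehat{\chi_q}$ with $\rho(q)=r$ are exactly the signed $r$-planes. Either description can be computed from the other in polynomial time.*

*Proof.* Symplectic elimination writes

$$
q(x)=c+v_0\cdot x+\sum_{i=1}^{r/2}(u_i\cdot x)(w_i\cdot x),
$$

with the $r$ vectors $u_i,w_i$ linearly independent. Apply the identity $(-1)^{ab}=\frac12\sum_{s,t\in\mathbb F_2}(-1)^{st+sa+tb}$ to each product. This gives

$$
\chi_q=2^{-r/2}\sum_{s,t\in\mathbb F_2^{r/2}}(-1)^{c+s\cdot t}\,\chi_{v_0+\sum_i(s_iu_i+t_iw_i)}.
$$

Conversely, a nondegenerate quadratic on $S$ equals $s\cdot t$ plus an affine function in symplectic coordinates. Moving the origin absorbs the linear part, and the formula can then be read backwards. $\square$

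It follows that

$$
\sigma_r(A)=\max_F\Big|\sum_{v\in A}F(v)\Big|, \tag{2}
$$

where $F$ ranges over signed $r$-planes. This proves the upper bound in (1) and the bound on NO instances in Theorem 1.1. The lemma and Fourier inversion at zero also give

$$
|\mathbb E\chi_q|\le2^{-\rho(q)/2},\qquad\sum_v|\widehat{\chi_q}(v)|=2^{\rho(q)/2},\qquad\Big|\sum_vF(v)\Big|=2^{r/2}. \tag{3}
$$

If $S=v_0+S_0$ with $S_0$ linear, then

$$
\mathbf 1_S(v)=\mathbb E_{\xi\in S_0^\perp}(-1)^{\xi\cdot(v+v_0)}. \tag{4}
$$

Extending $P$ to the whole space, we see that every signed plane is an average of quadratic phases.

A random vector $X$ is *$\varepsilon$-biased* if $|\mathbb E\chi_v(X)|\le\varepsilon$ for all $v\ne0$. Part (ii) below is the degree-two case of the generators of Bogdanov and Viola [10, 11]. We include a proof to fix the constants.

**Lemma 2.2 (Two small-bias summands).** *Let $X,Y$ be independent and $\varepsilon$-biased, with $\varepsilon\le1$, and let $U$ be uniform on the same space.*

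*(i) Every affine subspace $S$ satisfies $\Pr[X+Y\in S]\le2^{-\operatorname{codim}S}+\varepsilon$.*

*(ii) Every average $f$ of quadratic phases satisfies $|\mathbb Ef(X+Y)-\mathbb Ef(U)|\le3\sqrt\varepsilon$.*

*Proof.* The sum $X+Y$ is $\varepsilon^2$-biased, so (i) follows from (4).

For (ii) it suffices to take $f=\chi_q$. Write $\rho=\rho(q)$. If $2^{-\rho}>\varepsilon$, Fourier expansion and (3) bound the error by $2^{\rho/2}\varepsilon^2\le\sqrt\varepsilon$.

Suppose $2^{-\rho}\le\varepsilon$, and let $Y'$ be an independent copy of $Y$. By Cauchy–Schwarz,

$$
|\mathbb E\chi_q(X+Y)|^2\le\mathbb E_{Y,Y'}\mathbb E_X(-1)^{q(X+Y)+q(X+Y')}.
$$

The exponent is affine in $X$. It is nonconstant unless $Y+Y'$ lies in the radical of the polar form, which has codimension $\rho$. By (i), the right side is at most $2^{-\rho}+2\varepsilon\le3\varepsilon$. Also $|\mathbb E\chi_q(U)|\le\sqrt\varepsilon$ by (3). The error is therefore at most $(\sqrt3+1)\sqrt\varepsilon$. $\square$

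## 3 Sampling frequencies from a binary code

An instance of $\mathrm{GapMDP}_\gamma$ consists of nonzero vectors $g_1,\dots,g_N$ spanning $\mathbb F_2^k$ and an integer $d\ge1$. The codeword with message $x$ has weight $\mathrm{wt}(x)=|\{i:g_i\cdot x=1\}|$. In a YES instance some $x\ne0$ has $\mathrm{wt}(x)\le d$. In a NO instance every $x\ne0$ has $\mathrm{wt}(x)\ge\gamma d$.

**Fact 3.1** (Cheng–Wan [12]; Austrin–Khot [13]). *For each constant $\gamma>1$, $\mathrm{GapMDP}_\gamma$ is NP-hard under deterministic polynomial-time reductions. The $t$-th tensor power of the code preserves the answer and changes $(N,k,d,\gamma)$ to $(N^t,k^t,d^t,\gamma^t)$.*

Hardness under randomized reductions was proved earlier by Dumer, Micciancio and Sudan [14]. We always take $\gamma\ge2$. We may assume $\delta:=d/N\le1/\gamma$, since otherwise the answer cannot be NO.

Choose integers $\tau\ge1$ and $0\le j<2k$, and set

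$$
r=2k(k-1),\qquad n=r+j,\qquad T=\Big\lceil\frac{\tau}{\gamma\delta}\Big\rceil.
$$

Then $T\delta\le(\tau+1)/\gamma$. Draw indices $i_t\in[N]$ and vectors $\beta_t\in\mathbb F_2^{2k}$, uniformly and independently, and form the matrix

$$
Z=\sum_{t=1}^{2T}g_{i_t}\beta_t^\top\in\mathbb F_2^{k\times2k}. \tag{5}
$$

Let $(y_1,\dots,y_{2k})$ be its first row. The remaining rows form a matrix $a$ with columns $a_1,\dots,a_{2k}\in\mathbb F_2^{k-1}$, and we regard $a$ as a point of $\mathbb F_2^r$. Define

$$
Q(a)=\sum_{s=1}^ka_{2s-1}\cdot a_{2s},\qquad v(Z)=(a,y_1,\dots,y_j)\in\mathbb F_2^n.
$$

The quadratic $Q$ is nondegenerate on $\mathbb F_2^r$. Let $\mathcal D$ be the distribution of $v(Z)$ conditioned on the event

$$
\mathcal E=\{Q(a)=y_{2k}\},\qquad\text{and put }\pi=\Pr[\mathcal E].
$$

The bit $y_{2k}$ is omitted from $v(Z)$. A light codeword will predict $y_1,\dots,y_j$ from $a$, which locates a plane. It will also predict $y_{2k}$, which supplies the signs.

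**Lemma 3.2 (The conditioning is mild).** *For every linear form $\Lambda$,*

$$
\mathbb E(-1)^{Q(a)+\Lambda(Z)}\ge-2^{-k}.
$$

*Moreover $\pi\ge1/4$, and every point has $\mathcal D$-mass at most $4\cdot2^{-j}$.*

*Proof.* Fix the indices. Let $G$ have columns $g_{i_1},\dots,g_{i_{2T}}$, and let $G'$ be $G$ without its first row. The columns of $Z$ are $Gb_1,\dots,Gb_{2k}$ for independent uniform $b_s\in\mathbb F_2^{2T}$. Hence

$$
Q(a)=\sum_{s=1}^kb_{2s-1}^\top\Gamma b_{2s},\qquad\Gamma=G'^\top G'.
$$

If $\Gamma=0$, the exponent is a linear form in the $b_s$, and the conditional expectation is $0$ or $1$. Otherwise the exponent has rank at least $2k$, and (3) bounds the conditional expectation by $2^{-k}$ in absolute value.

Taking $\Lambda(Z)=y_{2k}$ gives $\pi\ge(1-2^{-k})/2\ge1/4$.

Finally, $v(Z)$ determines the first $j$ columns of $Z$. Given the indices, these columns are independent and uniform in the nonzero column space of $G$. So each value of $v(Z)$ has probability at most $2^{-j}$ before conditioning on $\mathcal E$. $\square$

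In particular, rejection sampling draws from $\mathcal D$ in expected time $\mathrm{poly}(N,\tau)$.

**Lemma 3.3 (Large minimum distance).** *Suppose the code is a NO instance. Then every affine subspace $S\subseteq\mathbb F_2^n$ and every signed $r$-plane $F$ satisfy*

$$
\mathcal D(S)\le4\big(2^{\dim S-n}+2^{-\tau}\big), \tag{6}
$$

$$
|\mathbb E_{\mathcal D}F|\le2^{1-r/2}+12\cdot2^{-\tau/2}. \tag{7}
$$

*Proof.* A nonzero linear form on matrices is given by a nonzero $H\in\mathbb F_2^{k\times2k}$, and its value on $g_i\beta^\top$ is $(H^\top g_i)\cdot\beta$. The bias of one summand of (5) is therefore $\Pr_i[H^\top g_i=0]$. Applying the distance promise to a nonzero column of $H$ bounds this by $1-\gamma\delta$. Each half of the sum (5) thus has bias at most $(1-\gamma\delta)^T\le2^{-\tau}$, and Lemma 2.2 applies to $Z$ with $\varepsilon=2^{-\tau}$.

The map $Z\mapsto v(Z)$ is linear and onto. So (6) follows from Lemma 2.2(i) and $\pi\ge1/4$.

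For (7), write

$$
\mathbb E_{\mathcal D}F=\frac1{2\pi}\Big(\mathbb E\,F(v(Z))+\mathbb E\,F(v(Z))(-1)^{Q(a)+y_{2k}}\Big).
$$

Both integrands are averages of quadratic phases in $Z$. If $Z$ were uniform, the first expectation would have absolute value $2^{r/2-n}\le2^{-r/2}$ by (3). The second would vanish, because $y_{2k}$ would be independent of $v(Z)$. Apply Lemma 2.2(ii) to both terms and use $1/(2\pi)\le2$. $\square$

## 4 A planted phase from a light codeword

**Lemma 4.1 (Small minimum distance).** *Suppose some $x=(1,x')\in\mathbb F_2^k$ has $\mathrm{wt}(x)\le d$. Then there is a signed $r$-plane $F$, supported on a linear subspace, such that*

$$
\mathbb E_{\mathcal D}F\ge1-\frac{16(\tau+1)}\gamma, \tag{8}
$$

$$
\mathbb E_{\mathcal D}F\ge\tfrac12\,2^{-4(\tau+1)/\gamma}-2^{1-k}. \tag{9}
$$

*Proof.* Put

$$
S=\{(a,y_1,\dots,y_j):y_s=x'\cdot a_s\text{ for all }s\le j\},\qquad P=Q(a)+x'\cdot a_{2k}.
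$$

The subspace $S$ is parametrized by $a\in\mathbb F_2^r$, and $P$ has the same polar form as $Q$. So $F=\mathbf 1_S(-1)^P$ is a signed $r$-plane.

Let

$$
z=Z^\top x=\sum_t(g_{i_t}\cdot x)\beta_t,\qquad\text{so that }z_s=y_s+x'\cdot a_s.
$$

On the event $\mathcal E$ we have $F(v(Z))=\Phi$, where

$$
\Phi=\mathbf 1[z_1=\dots=z_j=0]\,(-1)^{z_{2k}}.
$$

Call the index sequence *clean* if $g_{i_t}\cdot x=0$ for all $t$. This has probability $\alpha\ge(1-\delta)^{2T}$. A clean sequence gives $z=0$ and $\Phi=1$. Therefore

$$
\mathbb E_{\mathcal D}F\ge1-\frac{2(1-\alpha)}\pi\ge1-16T\delta,
$$

which proves (8).

For (9) we must show that the other sequences do not cancel the clean ones. Given a sequence that is not clean, $z$ is uniform, and $\Phi$ has mean zero because $j<2k$. Hence $\mathbb E\Phi=\alpha$. Also $\Phi$ is an average of functions $(-1)^{\Lambda(Z)}$ with $\Lambda$ linear, so Lemma 3.2 gives

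$$
\mathbb E\,\Phi\cdot(-1)^{Q(a)+y_{2k}}\ge-2^{-k}.
$$

Since $1/2\le1/(2\pi)\le2$,

$$
\mathbb E_{\mathcal D}F\ge\frac{\alpha-2^{-k}}{2\pi}\ge\frac\alpha2-2^{1-k}.
$$

Finally $1-\delta\ge4^{-\delta}$ for $0\le\delta\le1/2$, so $\alpha\ge2^{-4T\delta}\ge2^{-4(\tau+1)/\gamma}$. $\square$

Both hardness proofs use the following procedure. Suppose a distinguisher exists, and amplify it to error $2^{-k}$. Given a code, run $k$ trials, each placing a different coordinate of $\mathbb F_2^k$ first. In each trial, draw $M$ independent samples from $\mathcal D$. The trial accepts if two samples coincide. For Theorem 1.1 it also accepts if their affine hull has dimension less than $r$. Otherwise it passes the set $A$ of samples to the distinguisher. Answer YES if some trial accepts.

Two facts suffice for correctness.

- For a NO code, each trial produces a valid NO input except with probability $o(1/k)$.
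- For a YES code, Lemma 4.1 applies to at least one trial. In that trial, the sum of $F$ over the samples reaches the YES threshold with probability $1-o(1)$.

For the second fact, Hoeffding's inequality bounds the probability of falling more than $t$ below the mean by $\exp(-t^2/2M)$. With $\eta<1/4$, it is therefore enough to show

$$
\mathbb E_{\mathcal D}F\ge1-\frac\eta2\quad\text{for threshold }(1-\eta)M,\qquad
\mathbb E_{\mathcal D}F\ge2M^{-\eta}\quad\text{for threshold }M^{1-\eta}. \tag{10}
$$

Below, $M$ is always polynomial in $k$ and $\tau=O(\log k)$. The procedure takes expected polynomial time, and truncating it gives a bounded-error algorithm. Codes of bounded dimension are solved by enumeration, so we take $k$ as large as needed.

*Proof of Theorem 1.1.* Let $M$ be as prescribed. Put $L=\lambda$ in case (a) and $L=\log M$ in cases (b) and (c). Set

$$
j=2k-1,\qquad\tau=\lceil8L/\eta\rceil+3,\qquad e=r+\lfloor2\log M\rfloor,\qquad u=\lfloor\eta r/2\rfloor.
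$$

For large $k$ we have $n-e\ge\tau$, $\ e+u\le(1+\eta)r$, and $M\le2^{r/2}$.

Consider a NO code. By (6), every affine subspace of dimension at most $e$ has mass at most $2^{3-\tau}\le2^{-8L/\eta}$. Suppose such a subspace contains $e+1+u$ samples. Choose an affine basis among them and pad it to size $e+1$. This gives disjoint index sets $I,J\subseteq[M]$, of sizes $e+1$ and $u$, such that the samples indexed by $J$ lie in the affine hull of those indexed by $I$.

There are at most $\min\{3^M,M^{2r}\}\le2^{2Lr}$ pairs $(I,J)$. For a fixed pair, condition on the samples indexed by $I$. Their hull has dimension at most $e$, and the other samples are independent of it. The total probability is thus at most

$$
2^{2Lr}\,2^{-8Lu/\eta}\le2^{-L(2r-8/\eta)}=o(1/k).
$$

By Lemma 3.2, two samples coincide with probability at most $4M^22^{-j}=o(1/k)$. Outside these two events, $(A,r)$ is a NO instance. It is admissible, since $M>(1+\eta)r$ forces its affine hull to have dimension greater than $r$.

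It remains to choose $\gamma$ so that (10) holds for a YES code.

(a) Here $\tau$ is constant. Take a constant $\gamma\ge32(\tau+1)/\eta$ and apply (8).

(b) Take a constant $\gamma\ge80/\eta^2$. For large $k$ we have $4(\tau+1)\le(40/\eta)\log M$. Then (9) gives $\mathbb E_{\mathcal D}F\ge\frac12M^{-\eta/2}-2^{1-k}\ge2M^{-\eta}$.

(c) To apply (8) we need $\gamma\ge32(\tau+1)/\eta$, and the right side is $O(\log k)$. Start with an instance of $\mathrm{GapMDP}_2$ of length $N_0$, and take its tensor power of order $t=\lceil2\log\log N_0\rceil$. The new gap is at least $(\log N_0)^2$, whereas $\log k\le t\log N_0$. So the requirement holds for large $N_0$, and the running time is $N_0^{O(\log\log N_0)}$. $\square$

*Proof of the lower bound in Theorem 1.3.* Take a constant $\gamma\ge40/\eta$ and put

$$
m=\lceil(7/\eta)\log k\rceil,\qquad M=2^m,\qquad j=\lfloor\kappa m\rfloor,\qquad\tau=4m.
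$$

For large $k$ we have $j<2k$ and $n\le2k^2$. For a YES code, $4(\tau+1)/\gamma\le\eta m/2$, so (9) gives (10) as in case (b).

For a NO code, apply (6) to single points. The probability of a repeated sample is at most $4M^2(2^{-n}+M^{-4})=o(1/k)$.

Put $R=M2^{-j}$, so that $1\le R\le2M^{1-\kappa}$. For each signed $r$-plane $F$, inequalities (7) and (6) give

$$
M\,|\mathbb E_{\mathcal D}F|\le1,\qquad M\,\mathbb E_{\mathcal D}F^2\le8R.
$$

By Bernstein's inequality, the sum of $F$ over the samples differs from its mean by more than $t=n^3\sqrt R$ with probability at most

$$
2\exp\Big(-\frac{t^2}{16R+4t/3}\Big)\le2\exp(-n^3/2).
$$

By Lemma 2.1 there are at most $2^{n^2}$ signed $r$-planes. Except with probability $o(1/k)$, therefore,

$$
\sigma_r(A)\le1+n^3\sqrt R\le13k^6M^{(1-\kappa)/2}\le M^{(1-\kappa)/2+\eta}.\qquad\square
$$

## 5 Matching algorithms

Passing a plane through $r+1$ frequencies does not by itself give score $r+1$, because other frequencies in that plane may receive negative signs. Averaging over a family of trace forms controls this cancellation.

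**Proposition 5.1.** *On an admissible input, a rank-$r$ quadratic of score at least $r+1$ can be found in deterministic polynomial time.*

*Proof.* Choose affinely independent $v_0,\dots,v_r\in A$, and let $S$ be their affine hull. Let $K=\mathbb F_{2^{r/2}}$. Identify $S$ affinely with $K\times K$ so that $v_0$ is the origin, half of the remaining $v_i$ form a basis of $K\times\{0\}$, and the others form a basis of $\{0\}\times K$.

For nonzero $c\in K$, the quadratic $P_c(s,t)=\mathrm{Tr}(cst)$ is nondegenerate. The mean of $(-1)^{P_c(s,t)}$ over $c\ne0$ is $1$ when $st=0$ and is $-1/(|K|-1)$ otherwise. Hence the integer $\sum_{v\in A\cap S}(-1)^{P_c(v)}$ has mean at least

$$
r+1-\frac{M-r-1}{2^{r/2}-1}>r.
$$

Fix the bits of $c$ one at a time, keeping the mean over nonzero completions above $r$. Each summand is a character in $c$, so these means can be computed exactly. Lemma 2.1 converts the resulting signed plane to a quadratic. $\square$

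**Proposition 5.2.** *On every input, a rank-$r$ quadratic of score at least $\max\{1,\sqrt{M2^{r-n}}\}$ can be found in deterministic polynomial time.*

*Proof.* Fix the last $n-r$ coordinates to their most frequent value in $A$. The resulting affine subspace $S$ has $|A\cap S|\ge\max\{1,M2^{r-n}\}$. Choose any nondegenerate quadratic $P$ on $S$. By orthogonality,

$$
\mathbb E_{\ell\in\mathbb F_2^n}\Big(\sum_{v\in A\cap S}(-1)^{P(v)+\ell\cdot v}\Big)^2=|A\cap S|.
$$

The square expands into at most $M^2$ signed characters in $\ell$. Conditional expectations therefore find an $\ell$ attaining at least the mean. Apply Lemma 2.1. $\square$

Since $\sigma_r(A)\le M$, Proposition 5.2 achieves ratio $\sqrt{M2^{n-r}}$. This completes the proof of Theorem 1.3.

*Proof of Corollary 1.2.* When $M=\lceil\lambda r\rceil$, Proposition 5.1 achieves ratio $M/(r+1)\le\lambda$.

The score of an output is computable by Lemma 2.1, so an approximation ratio below a gap of Theorem 1.1 yields a distinguisher. In (a) and (c), the gap is $\frac{1-\eta}{1+\eta}\cdot\frac Mr$. In (b) it is at least $M^{1-\eta-1/\lambda}/(1+\eta)$. Taking $\eta$ small, and $\lambda$ large in (b), gives the three lower bounds.

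For the last assertion, the plane in Lemma 4.1 is linear, and the number of points it contains is at least its signed sum. The NO condition already bounds the number of points in every $r$-dimensional subspace. $\square$

Admissible graph inputs could not give these gaps. For even $r\ge4$, edge vectors have $\sigma_r(A)\le\binom{r+1}2$ by [1, Theorem 1.1]. Proposition 5.1 then achieves ratio $\min\{r/2,\,M/(r+1)\}<\sqrt M$.

## 6 Three relaxations of exact rank

### 6.1 Rank at most $r$

The example in [1, Section 6.1] shows that the exact and capped optima can differ. For sparse inputs, their complexities differ as well, unless NP has randomized quasipolynomial-time algorithms.

**Proposition 6.1.** *A quadratic maximizing $|\langle h_A,\chi_q\rangle|$ subject to $\rho(q)\le r$ can be found in time $M^{O(\log M)}\mathrm{poly}(n)$.*

*Proof.* Let $q$ be optimal, of rank $\rho$. Its correlation is at most $2^{-\rho/2}$, and a single character attains $1/M$. Hence $\rho\le2\log M$. Let $W$ be the linear span of $A\cap\operatorname{supp}\widehat{\chi_q}$, so that $\dim W\le\rho+1$.

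We use the restriction of [1, Proposition 5.1] with zero anchor. Let $\Pi$ be a linear projection with kernel $W^\perp$. For $w\in W^\perp$, the quadratic $q(\Pi x+w)$ has rank at most $\rho$ and is invariant under $W^\perp$. The average of these phases is $\sum_{v\in W}\widehat{\chi_q}(v)\chi_v$, which has the same inner product with $h_A$ as $\chi_q$. So one of them is optimal.

Some optimum is therefore a quadratic in at most $2\log M+1$ linear forms taken from $A$. Enumerate all choices of forms and all quadratics in them, and keep the best one of rank at most $r$. $\square$

### 6.2 Rank at least $r-\Delta$

Allowing larger ranks does not help. In a NO instance of Theorem 1.1, every $q$ with $\rho(q)\ge r-\Delta$, where $\Delta\ge0$, satisfies

$$
|\langle h_A,\chi_q\rangle|\le2^{\Delta/2}\cdot2^{-r/2}\,\frac{(1+\eta)r}M.
$$

For $\rho(q)\le r+2\log M$ this follows from the bound on points in the support. For larger ranks the correlation is at most $2^{-\rho(q)/2}<2^{-r/2}/M$.

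Thus the constraint $\rho(q)\ge r$ has the same gaps as exact rank, and a downward slack of $\Delta$ divides them by at most $2^{\Delta/2}$. Take admissible inputs with $M=\lceil r^\lambda\rceil$, and assume the hypothesis of Theorem 1.1(c). A polynomial-time algorithm that always matches $\mathrm{OPT}_{=r}$ then needs slack $2\log(M/r)-O(1)$. For large $r$, Proposition 5.1 at rank $r-\Delta$ shows that slack $2\log(M/r)+O(1)$ suffices.

### 6.3 Stabilizer states of prescribed entanglement

Up to Hadamard gates, the state assigned to $h_A$ in [1, Section 6.4] is

$$
|\psi_A\rangle=M^{-1/2}\sum_{v\in A}|v,v\rangle.
$$

Let $\mathcal F_r(A)$ be its largest squared overlap with a stabilizer state having exactly $r$ bits of entanglement between the two registers. Additive learning for this class is studied in [15]. Schubr observes that passing from phases to stabilizer states can change the optimum. Our gaps survive the change.

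**Proposition 6.2.** *Every input satisfies $\sigma_r(A)^2\le2^rM\,\mathcal F_r(A)\le M^2$. A NO instance of Theorem 1.1 satisfies $2^rM\,\mathcal F_r(A)\le(1+\eta)^2r^2$. Consequently ratio $M^2$ is achievable for $\mathcal F_r$ in polynomial time, and no ratio $M^{2-\eta}$ with fixed $\eta>0$ is achievable unless $\mathsf{NP}\subseteq\mathsf{BPP}$.*

*Proof.* For a signed $r$-plane $F$, the vector $2^{-r/2}\sum_vF(v)|v,v\rangle$ is a stabilizer state with entanglement $r$. By (2), this gives the lower bound.

Now let $\sum_{v,w}W_{vw}|v,w\rangle$ be any stabilizer state with entanglement $r$. Its nonzero amplitudes have a common modulus $c$ and are supported on an affine subspace [16]. Its Schmidt spectrum is flat [17], so $W$ has $2^r$ nonzero singular values, each equal to $2^{-r/2}$.

If the overlap with $|\psi_A\rangle$ is nonzero, then $S=\{v:W_{vv}\ne0\}$ is an affine subspace, of dimension $e$ say. The operator norm gives $c\le2^{-r/2}$. The trace norm gives $c2^e=\sum_v|W_{vv}|\le2^{r/2}$. Hence

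$$
2^{r/2}\Big|\sum_{v\in A}W_{vv}\Big|\le\min\{1,2^{r-e}\}\,|A\cap S|.
$$

The right side is always at most $M$. In a NO instance it is at most $(1+\eta)r$ when $e\le r+2\log M$, and at most $1$ otherwise. The approximation claims follow from Proposition 5.2 and Theorem 1.1(b). $\square$

## 7 Dependencies and scope

Fact 3.1 is the only hardness theorem used. The stronger hypothesis in Theorem 1.1(c) enters only through the tensor power. The reduction itself runs in polynomial time from $\mathrm{GapMDP}_\gamma$ whenever $\gamma=\omega(\log N)$. NP-hardness at any such factor would give (c) under $\mathsf{NP}\not\subseteq\mathsf{BPP}$. For recent work on lattice and code approximation factors, which we do not use, see [18].

The reductions are randomized, and $r$ grows polynomially with the input, so the correlations involved are exponentially small. The theorems concern multiplicative approximation in polynomial time. They make no claim about additive error $1/\mathrm{poly}(n)$ or about running time $f(r)\,\mathrm{poly}(n,M)$, and they do not address the hypothesis of [3].

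**AI assistance.** This manuscript was prepared by an AI system. No proof relies on computation.

## References

[1] S. Schubr, Exact-rank quadratic correlation: a phase-compatible Clique reduction, preprint (October 27, 2026).

[2] M. Kundu, A. Rai, Sahiba and S. Saurabh, The parameterized complexity of Maximum Span on natural matroid classes, *MFCS 2026*, LIPIcs **386**, 95:1–95:17.

[3] Karthik C. S. and S. Khot, Maximum Span Hypothesis: a potentially weaker assumption than Gap-ETH for parameterized complexity, *SODA 2025*.

[4] J. Briët and D. Castro-Silva, A near-optimal Quadratic Goldreich–Levin algorithm (2025). arXiv:2505.13134.

[5] S. Arunachalam, A. Dutt, S. Grewal and A. Gupte, Marton's conjecture in polynomial time (2026). arXiv:2609.20771.

[6] U. Feige and D. Reichman, On the hardness of approximating Max-Satisfy, *Inform. Process. Lett.* **97** (2006).

[7] J. Håstad and S. Venkatesh, On the advantage over a random assignment, *Random Structures Algorithms* **25** (2004).

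[8] P. Gopalan, S. Khot and R. Saket, Hardness of reconstructing multivariate polynomials over finite fields, *SIAM J. Comput.* **39** (2010).

[9] A. Bhattacharyya, A. Gadekar, S. Ghoshal and R. Saket, On the hardness of learning sparse parities, *ESA 2016*.

[10] A. Bogdanov and E. Viola, Pseudorandom bits for polynomials, *SIAM J. Comput.* **39** (2010).

[11] E. Viola, The sum of $d$ small-bias generators fools polynomials of degree $d$, *Comput. Complexity* **18** (2009).

[12] Q. Cheng and D. Wan, A deterministic reduction for the gap minimum distance problem, *IEEE Trans. Inform. Theory* **58** (2012).

[13] P. Austrin and S. Khot, A simple deterministic reduction for the gap minimum distance of code problem, *IEEE Trans. Inform. Theory* **60** (2014). arXiv:1010.1481.

[14] I. Dumer, D. Micciancio and M. Sudan, Hardness of approximating the minimum distance of a linear code, *IEEE Trans. Inform. Theory* **49** (2003).

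[15] A. Dutt, D. Jacobs, J. Jeang, S. Mehraban and V. Podolskii, Learning Clifford-structured quantum unitaries and Hamiltonians (2026). arXiv:2608.09912.

[16] J. Dehaene and B. De Moor, Clifford group, stabilizer states, and linear and quadratic operations over GF(2), *Phys. Rev. A* **68** (2003), 042318.

[17] D. Fattal, T. Cubitt, Y. Yamamoto, S. Bravyi and I. Chuang, Entanglement in the stabilizer formalism (2004). arXiv:quant-ph/0406168.

[18] Resolving the hardness of approximation factor for the Euclidean Shortest Vector Problem and more, preprint (2026). arXiv:2612.12869.
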